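\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\title{Probability Matching Is Minimax Optimal for Any Number of Experts,\\ up to a Vanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gravin, Peres and Sivan found that for two and three experts the minimax algorithm is probability matching: simulate the optimal adversary until the game ends, and follow the winner. They conjectured an algorithm of this form for $k$ experts. We prove that the principle holds for every $k$, up to an additive error that tends to zero as the horizon grows. Each simulation starts from a randomly jittered state, and the law of the jitter depends on $k$ alone. For fixed $k$, the regret exceeds the minimax regret by $O(1/\sqrt T)$ with $T$ rounds, and by $O(\sqrt\delta)$ with stopping probability $\delta\le\frac12$. The finite horizon theorem extends to every finite linear game with a symmetric set of gains. The proof uses an exact identity and needs no formula for the optimal adversary.

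We also show that Thompson sampling with one fixed prior and no jitter comes within an additive constant of the minimax regret, and that a single prior can be asymptotically optimal for both sides. Exact optimality of probability matching fails with five experts and three rounds.
\end{abstract}

\section{Introduction}
In prediction with expert advice, a player picks one of $k$ experts in each round. At the same moment an adversary gives every expert a gain in $[0,1]$, and all gains are then revealed. The player's \emph{regret} is the total gain of the best expert minus his own expected gain. The game either lasts a known number $T$ of rounds, or stops before each round with probability $\delta$. We write $R_T^*$ and $R_\delta^*$ for the minimax regret in these two models.

\paragraph{Questions and motivation.}
Gravin, Peres and Sivan~\cite{GPS} solved the geometric game for $k=2,3$ and noticed a link between the two optimal strategies. The minimax algorithm follows each expert with the probability that he finishes first under the optimal adversary. Minimax duality does not explain this, because \emph{every} algorithm is a best response to that adversary.

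For general $k$ they proposed the comb adversary, which tosses a coin to advance either the odd-ranked or the even-ranked experts, together with probability matching against it. The comb is now known not to be globally optimal for $k\ge5$, and for $k\ge6$ no fixed split of the ranks is~\cite{CD5,CD6}. This leaves the principle behind the proposal undecided.
\begin{enumerate}
\item Is probability matching against the optimal adversary optimal for general $k$?
\item Does it suffice to simulate an adversary that forms two teams and tosses a coin?
\item Can one prior be both a hardest distribution of gains and the belief of an optimal Thompson sampler?
\end{enumerate}
We answer all three questions affirmatively, up to lower-order errors.

\paragraph{Notation.}
The gain vector of round $t$ is $g_t$, and $G_t=g_1+\dots+g_t$. A \emph{configuration} is any real vector of cumulative gains. The symbols $C$ and $C_0$ denote absolute constants.

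\subsection*{Our contributions}
\emph{The winner is a gradient:} Under an optimal adversary, the vector of winning probabilities is a subgradient of the value of the game. An optimal player needs finite differences of this value, which is a different thing. The discrepancy can be of order $1/\sqrt T$ per round, enough to change the leading constant of the regret.

\medskip\noindent
\emph{An exact identity:} We average the value over small shifts of the configuration and the horizon. For a suitable law of these shifts, the gradient of one average satisfies the player's one-round inequality for a second average \emph{with no error term}. Nothing accumulates over the rounds, and the player pays for the averaging once.

\begin{algorithm}[t]
\caption{Probability matching with jitter (one round)}\label{alg}
\begin{algorithmic}[1]
\STATE Let $x$ be the current configuration. Draw a fresh jitter $(Z,J)$ as in Section~\ref{sec:prelim}.
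\STATE Let $n$ be the number of remaining rounds, this one included. In the geometric model, draw $n$ with $\Prob(n=j)=\delta(1-\delta)^j$ and hide it from the simulated adversary.
\STATE Simulate the optimal adversary from $x+Z$ for $n+J$ rounds.
\STATE Follow an expert who finishes the simulation first, breaking ties arbitrarily.
\end{algorithmic}
\end{algorithm}

\paragraph{1. Any number of experts.}
The worst-case regret of Algorithm~\ref{alg} is at most
\[
R_T^*+Ck^3\sqrt{\frac{\ln k}{T}}
\qquad\text{and}\qquad
R_\delta^*+Ck^3\sqrt{\frac{\delta\ln k}{1-\delta}}
\]
in the two models (Theorems~\ref{thm:finite} and~\ref{thm:geo}). This holds for every choice of optimal adversary. The same bounds hold if the algorithm simulates the best two-team adversary, and that adversary is itself optimal up to the same error. So the proposal of~\cite{GPS} becomes correct for all $k$ once the comb is replaced by the best split and the start is jittered.

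\paragraph{2. A single prior.}
Algorithm~\ref{alg} restarts its simulation each round, so it does not update one prior by Bayes' rule. We show that ordinary Thompson sampling with a suitable prior has regret $R_T^*+O_k(1)$ on every binary sequence. There is also a prior that forms an $O_k(T^{3/8})$-equilibrium with its own Thompson sampler (Theorem~\ref{thm:ts}). Both sides of this equilibrium therefore attain the minimax constant in front of $\sqrt T$.

\paragraph{3. Limits of exact matching.}
For $k=5$ and $T=3$, unjittered matching against any optimal binary adversary is strictly suboptimal. For $k=2$, a poor tie-breaking rule triples the regret of unjittered matching (Appendix~\ref{app:limits}).

\paragraph{Remarks.}
\begin{enumerate}
\item These results derive the optimal algorithm from the optimal adversary. They do not describe that adversary, which in general must still be found by dynamic programming.
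\item As in~\cite{GPS}, the regime of interest is fixed $k$ and a long horizon. We have not optimized the powers of $k$.
\end{enumerate}

\paragraph{Comparison with earlier guarantees.}
The closest work for general $k$ is by Terenin and Negrea~\cite{TN}. Starting from the observation of~\cite{GPS}, they ask whether Thompson sampling against a strong adversary attains the minimax \emph{rate}. With a Gaussian prior they obtain $2\sqrt{T\ln k}$ in our normalization, which is at least $2\sqrt2\,R_T^*$. The ratio in Theorem~\ref{thm:finite} is $1+O(k^3/T)$.

\paragraph{Related work.}
\textit{Classic works:} Cover~\cite{Cover} solved the game with two experts. Multiplicative weights gives $R_T^*\le\sqrt{T\ln k/2}$; see~\cite{CL}. Probability matching goes back to Thompson~\cite{Thompson}, and perturbing the leader to Hannan~\cite{Hannan}. Random playouts are exactly optimal in some games whose optimal adversary is a uniform random walk~\cite{AWY,LS}, and were developed into a design method in~\cite{RSS}.

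\textit{Recent works:} For three experts and a fixed horizon,~\cite{ABG} give a player within $O(\log^2T)$ of optimal. Drenska and Kohn~\cite{DK} identified the scaling limit of the value, whose gradient is the limiting strategy of the player. Kobzar, Kohn and Wang~\cite{KKW} bound the regret of gradients of explicit potentials. The limit has been computed for four experts~\cite{BEZ,BEZ2} and for five~\cite{CD5,CD5f,BEK}. For six or more, it is open even whether the limit is $C^2$~\cite{CD6}. Our proofs do not pass through this limit.

\textit{Borrowed ideas:} Averaging translates of a supersolution is standard for Bellman equations~\cite{Krylov}. Recovering the derivative of a band-limited function from its translates is classical~\cite{Boas}. The proof of Theorem~\ref{thm:ts} uses the regret identity underlying~\cite{RV}, and a fixed point in the spirit of defensive forecasting~\cite{VTS}. Xu and Zeevi~\cite{XZ} obtain worst-case guarantees from Bayesian algorithms by choosing a new belief in every round.

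\section{Preliminaries}\label{sec:prelim}
\paragraph{Linear games.}
Let $\cA,\cG\subset\R^d$ be finite, with $\cG=-\cG$ spanning $\R^d$. Put $K=\operatorname{conv}\cG$ and $\varphi(x)=\max_{a\in\cA}a\cdot x$. In round $t$ the player draws an action with mean $p_t\in\operatorname{conv}\cA$, and the adversary picks $g_t\in K$. The regret is $\varphi(G_T)-\sum_tp_t\cdot g_t$.

Subtracting $\frac12$ from all gains does not change the regret. The experts problem is thus the case $d=k$, $\cA=\{e_1,\dots,e_k\}$, $\cG=\{\pm\frac12\}^k$.

\paragraph{Adversary.}
A randomized adversary is a law for a sequence in $\cG$. Write $m_t=\E[g_t\mid g_1,\dots,g_{t-1}]$. The best reply to this law earns $\varphi(m_t)$ in round $t$. We call an adversary \emph{splitting} if every $g_t$ is conditionally symmetric. We work in one of two classes, all adversaries or splitting adversaries, and define
\begin{equation}\label{eq:value}
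U_n(x)=\max\ \E\Big[\varphi(x+G_n)-\sum_{t=1}^n\varphi(m_t)\Big],
\end{equation}
where the maximum is over the class. A maximizer is \emph{optimal} from $x$ for $n$ rounds. Conditioning on the first round gives $U_0=\varphi$ and
\begin{equation}\label{eq:dp}
U_{n+1}(x)=\max_\mu\big\{\E_\mu U_n(x+g)-\varphi(\E_\mu g)\big\},
\end{equation}
with $\mu$ ranging over all laws on $\cG$, or over the symmetric ones. In the second case the maximum is attained by a fair coin between some $g$ and $-g$. For experts, this is a coin toss between two teams.

In both classes $U_T(0)\le R_T^*$. For the class of all adversaries equality holds, by the minimax theorem~\cite{AABR,GPS}.

\paragraph{The value function.}
For a function $f$ and a vector $g$, put
\[
A_gf(x)=\tfrac12\big(f(x+g)+f(x-g)\big),\qquad B_gf(x)=\tfrac12\big(f(x+g)-f(x-g)\big).
\]
The directional derivative is $\partial_gf=g\cdot\nabla f$.

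\begin{claim}\label{cl:value}
In either class, $U_n$ is convex and has the Lipschitz constant of $\varphi$. Moreover:
\begin{enumerate}
\item[(a)] Run an optimal adversary from $x$ for $n$ rounds, and let $a^*\in\cA$ maximize $a\cdot(x+G_n)$, with any tie-breaking rule. Then $\E a^*$ is a subgradient of $U_n$ at $x$.
\item[(b)] For $g\in K$ we have $U_n\le A_gU_n\le U_{n+1}\le U_n+U_{n+1}(0)/(n+1)$. In particular, $U_n(0)/n$ is nonincreasing.
\end{enumerate}
\end{claim}

\paragraph{Jitter of the configuration.}
Choose a basis $v_1,\dots,v_d\in K$ in which all points of $K$ have coordinates in $[-1,1]$. A basis of largest absolute determinant works by Cramer's rule. For experts we take $v_i=e_i/2$. Let $\zeta_1,\dots,\zeta_d$ be independent, with density proportional to $h^2$, where
\[
h(z)=\frac{\cosh1-\cos z}{1+z^2}.
\]
These variables are symmetric and have finite variance. Put $Z=20d\sum_i\zeta_iv_i$, and let $\rho$ be the density of $Z$. Thus $(f*\rho)(x)=\E f(x+Z)$.

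\begin{claim}\label{cl:space}
The density $\rho$ has the following properties.
\begin{enumerate}
\item[(a)] $|\partial_v^j\rho|\le\rho$ for all $v\in K$ and $j\ge0$.
\item[(b)] If $f$ is convex and $A_vf\le f+\beta$ for all $v\in K$, then for $0<\varepsilon\le1$,
\[
\E f(x+Z/\varepsilon)\le f(x)+C_0d^3\beta/\varepsilon^2.
\]
\item[(c)] For each $g\in K$ there are functions $\rho_c$, $c\in[0,1]$, such that $0\le\rho_c\le2\rho$ and
\[
\rho_c+cA_g\rho_c=\rho,\qquad \int_0^{\pi/2}B_g\rho_{\cos\alpha}\,d\alpha=\partial_g\rho .
\]
\end{enumerate}
\end{claim}

\paragraph{Jitter of the horizon.}
Independently of $Z$, let $J$ be the sum of a $\mathrm{Binom}(3,\frac12)$ variable and an independent variable that equals $j\ge0$ with probability proportional to $(j+9)^{-3}$. Then $\E J$ is a finite absolute constant. Write $\gamma_j=\Prob(J=j)$.

\begin{claim}\label{cl:time}
For $c\in[0,1]$ define $b^c_{-1}=0$ and $b^c_j+c\,b^c_{j-1}=\gamma_j$. Then $0\le b_j^c\le\gamma_j$. The numbers
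$\omega_j=\int_0^{\pi/2}b_j^{\cos\alpha}\,d\alpha$
form a probability distribution with mean at most $2\E J$.
\end{claim}

These three claims are proved in Appendix~\ref{app:prelim}.

\section{Finite horizon}\label{sec:finite}
\paragraph{The one-round inequality.}
The next lemma is the center of the argument. Its main hypothesis says that a fair coin between $g$ and $-g$ cannot beat the value. Its conclusion is a guarantee against every single $g$.

\begin{lemma}\label{lem:key}
Let $(U_n)_{n\ge0}$ be convex functions with a common Lipschitz constant and $|U_n(0)|=O(n+1)$. Suppose that $A_gU_n\le U_{n+1}$ for all $n$ and all $g\in K$. Put
\[
F_n=\sum_{j\ge0}\gamma_j\,U_{n+j}*\rho,\qquad \Phi_n=\sum_{j\ge0}\omega_j\,U_{n+j}*\rho .
\]
Then for all $n\ge0$, $x\in\R^d$ and $g\in K$,
\[
\Phi_n(x+g)-\nabla F_n(x)\cdot g\ \le\ \Phi_{n+1}(x).
\]
\end{lemma}

The weights come from the model case $U_n(x)=e^{sx}\cosh^ns$ with $g=1$. There the derivative equals the central difference multiplied by
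\begin{equation}\label{eq:integral}
\frac{s}{\sinh s}=\int_0^{\pi/2}\frac{d\alpha}{1+\cos\alpha\,\cosh s}.
\end{equation}
(To check the integral, substitute $u=\tan(\alpha/2)$.) Multiplying by $\cosh s$ is the same as adding one round. The correction can therefore be made through the horizon, in one way for all directions $g$. Claims~\ref{cl:space} and~\ref{cl:time} make its weights nonnegative, so that it preserves inequalities.

\paragraph{The algorithm and its regret.}
In a linear game, the last step of Algorithm~\ref{alg} plays a best action for the simulated totals. By Claim~\ref{cl:value}(a), its mean action with $n$ rounds left is $\nabla F_n(x)$.

\begin{theorem}\label{thm:finite}
Consider any linear game as in Section~\ref{sec:prelim}, and either class of adversaries. Let Algorithm~\ref{alg} simulate optimal adversaries of that class. On every sequence in $K^T$ its regret is at most
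\[
\Big(1+\frac{Cd^3}{T}\Big)U_T(0).
\]
For $k$ experts, both the worst-case regret of the algorithm and the regret $U_T(0)$ forced by the adversary are within $Ck^3\sqrt{(\ln k)/T}$ of $R_T^*$.
\end{theorem}

For the splitting class, $U_T(0)$ is the sequential Rademacher complexity of the game. The theorem replaces the factor $2$ in the usual bound $R_T^*\le2U_T(0)$ of~\cite{RST} by $1+Cd^3/T$. The proofs are in Appendix~\ref{app:finite}.

\section{Geometric horizon}\label{sec:geo}
We return to $k$ experts. Let $N$ be independent of the gains, with $\Prob(N=j)=\delta(1-\delta)^j$ for $j\ge0$. In this section $U_n$ denotes the value~\eqref{eq:value} with $n+N$ rounds in place of $n$. Thus $n$ rounds are guaranteed, and $U_0(0)$ is the regret that the class can force in the geometric game. Algorithm~\ref{alg} simulates an adversary that attains $U_J(x+Z)$.

\begin{theorem}\label{thm:geo}
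For either class of adversaries and every $\delta\in(0,1)$, the expected regret of Algorithm~\ref{alg} on every sequence of gains is at most
\[
\Big(1+\frac{Ck^3\delta}{1-\delta}\Big)U_0(0).
\]
Both its worst-case regret and $U_0(0)$ are within $Ck^3\sqrt{\delta\ln k/(1-\delta)}$ of $R_\delta^*$.
\end{theorem}

The proof, in Appendix~\ref{app:geo}, applies Lemma~\ref{lem:key} with $n=0$ in every round.

\section{Connections to Thompson sampling}\label{sec:ts}
Fix a prior of full support on binary gain sequences of length $T$. Its \emph{Thompson sampler} follows each expert with the posterior probability that he finishes first, with ties broken uniformly. The prior is \emph{Markov} if the law of each gain vector depends only on the round and the current configuration.

\begin{theorem}\label{thm:ts}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For every $T$ there is a Markov prior of full support whose Thompson sampler has regret at most $R_T^*+Ck^{3/2}\sqrt{\ln k}$ on every binary sequence.
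\item[(b)] Let $T\ge k^6$ and $\Delta=Ck^{3/4}\sqrt{\ln k}\;T^{3/8}$. There is a Markov prior of full support that forces expected regret at least $R_T^*-\Delta$ on every algorithm, and whose Thompson sampler has regret at most $R_T^*+\Delta$ on every binary sequence.
\end{enumerate}
\end{theorem}

Gains in $[0,1]$ can be rounded at random before they are shown to the sampler, as in~\cite{GPS}. By convexity of the maximum, the bounds are preserved.

\paragraph{Main idea behind the analysis.}
At each state we choose the law of the next gain to be a best response to the matching algorithm that this law induces. The worst-case regret of the sampler is then at most the expected maximum of a martingale. A smoothing estimate shows that this martingale gains little from asymmetric steps. For part~(b) we charge the prior for asymmetry at twice the rate at which it could profit. The prior is then nearly symmetric, and no algorithm can exploit it much. The details are in Appendix~\ref{app:ts}.

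\appendix
\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Claim~\ref{cl:value}]
Convexity and the Lipschitz bound are immediate from~\eqref{eq:value}.

(a) Use the same adversary from another point $x'$. Since
$\varphi(x'+G_n)\ge\varphi(x+G_n)+a^*\cdot(x'-x)$,
we get $U_n(x')\ge U_n(x)+\E a^*\cdot(x'-x)$.

(b) The first inequality is convexity. The second follows from~\eqref{eq:dp} for $g\in\cG$. It extends to $K$ because $A_gU_n(x)$ is convex in $g$.

For the third, take an adversary that is optimal from $x$ for $n+1$ rounds, and write $G=G_{n+1}$. Fix $j\le n+1$. Form an $n$-round adversary that samples $g_j$ privately and skips that round. It belongs to the same class. Hiding $g_j$ cannot increase the expected gain of the best reply in the other rounds, so
\[
U_n(x)\ge\E\Big[\varphi(x+G-g_j)-\sum_{t\ne j}\varphi(m_t)\Big].
\]
Since $\varphi$ is sublinear, the average of $\varphi(x+G-g_j)$ over $j$ is at least $\varphi(x+G)-\varphi(G)/(n+1)$. Hence
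\[
U_n(x)\ge U_{n+1}(x)-\frac{\E[\varphi(G)-\sum_t\varphi(m_t)]}{n+1}\ge U_{n+1}(x)-\frac{U_{n+1}(0)}{n+1}.
\]
Setting $x=0$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:space}]
(a) Let $\psi_j(t)=t^j\sinh(1-|t|)$ on $[-1,1]$, and let $\psi_j=0$ elsewhere. In the sense of distributions, $\psi_0-\psi_0''$ consists of an atom $2\cosh1$ at $0$ and atoms $-1$ at $\pm1$. Therefore $h(z)=\frac12\int\psi_0(t)e^{itz}dt$, and
\[
h^{(j)}(z)=\frac{i^j}{2}\int\psi_j(t)e^{itz}\,dt .
\]
For $j\ge1$, the measure $\psi_j-\psi_j''$ has atoms of absolute value $1$ at $\pm1$ and none at $0$. Bounding its Fourier transform by its total variation gives
\begin{align*}
(1+z^2)|h^{(j)}(z)|&\le1+\int_0^1\big[j(j-1)t^{j-2}\sinh(1-t)+2jt^{j-1}\cosh(1-t)\big]dt\\
&\le1+\sinh1+2\cosh1<10(\cosh1-1).
\end{align*}
Here we used $\sinh(1-t)\le(1-t)\sinh1$. Thus $|h^{(j)}|\le10^jh$ for all $j\ge0$, and Leibniz's rule gives $|(h^2)^{(j)}|\le20^jh^2$.

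In the basis $(v_i)$, the density $\rho$ is a product of $d$ factors. After the scaling by $20d$, the $j$th derivative of each factor is at most $d^{-j}$ times that factor in absolute value. The coordinates of $v\in K$ have absolute sum at most $d$, so the multinomial formula gives $|\partial_v^j\rho|\le\rho$.

(b) For an integer $r\ge1$,
\[
A_{rv}f(x)-f(x)=\sum_{|j|<r}(r-|j|)\,(A_vf-f)(x+jv)\le r^2\beta .
\]
By convexity, $A_{sv}f\le f+(|s|+1)^2\beta$ for real $s$. Add the $d$ independent symmetric terms of $Z/\varepsilon$ one at a time. The total increase is at most $d\beta\,\E(20d|\zeta_1|/\varepsilon+1)^2$.

(c) Consider the Banach algebra of real power series $u(s)=\sum u_js^j$ with $\|u\|=\sum|u_j|<\infty$. Put $u[\rho]=\sum u_j\partial_g^j\rho$. By~(a), this series can be differentiated termwise along $g$, and $|\partial_g^ju[\rho]|\le\|u\|\rho$ for all $j$. Since $\rho$ is bounded, $u[\rho]$ equals its Taylor series along $g$. It follows that
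\[
A_g\,u[\rho]=(u\cosh)[\rho],\qquad B_g\,u[\rho]=(u\sinh)[\rho].
\]
Now take
\[
u_c(s)=\frac1{1+c\cosh s}=\frac1{1+c}\sum_{j\ge0}\Big(\frac{-c}{1+c}\Big)^j(\cosh s-1)^j .
\]
We have $\|\cosh-1\|<0.6$ and $c/(1+c)\le\frac12$. So the series converges in the algebra, uniformly in $c$, and $\|(1+c)u_c-1\|\le\sum_{j\ge1}0.3^j<1$. Hence $\rho_c=u_c[\rho]$ satisfies $0\le\rho_c\le2\rho$ and $\rho_c+cA_g\rho_c=\rho$.

By~\eqref{eq:integral}, $\int_0^{\pi/2}u_{\cos\alpha}(s)\sinh s\,d\alpha=s$ for $0<s\le1$. This is therefore an identity in the algebra. Applying it to $\rho$ gives the last formula.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:time}]
Put $y_j=(j+9)^{-3}$ and $\bar c=1-c$. Up to a positive constant, the generating function of $(b_j^c)$ is the product of $\sum_jy_jz^j$ and
\[
\frac{(1+z)^3}{1+cz}=(1+z)^2+\bar cz(1+z)+\bar c^{\,2}z^2+\frac{\bar c^{\,3}z^3}{1+cz}.
\]
The right side has negative coefficients only at even powers $l\ge4$. By the binomial theorem their size is $\bar c^{\,3}c^{l-3}\le r_l$, where $r_l=1/\binom l3\le16/l^3$. The sequence $r_l$ decreases, $r_4=\frac14$ and $\sum_{l\ge5}r_l=\frac14$. So the sum of $r_l$ over even $l\ge4$ is at most $\frac38$.

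Consider the coefficient of $z^j$ in the product. For $j<4$ it has no negative terms. For $j\ge4$:
\begin{itemize}
\item The term $(1+z)^2$ contributes at least $4y_j$.
\item If $l\le(j+9)/2$, then $y_{j-l}\le8y_j$. These negative terms total at most $3y_j$.
\item If $l>(j+9)/2$, then $r_l\le128y_j$. Since $\sum_iy_i\le\frac1{128}$, these negative terms total at most $y_j$.
\end{itemize}
Thus $b_j^c\ge0$. The recursion now gives $b_j^c\le\gamma_j$ and $\sum_jb_j^c=1/(1+c)$. Finally, $\int_0^{\pi/2}d\alpha/(1+\cos\alpha)=1$ and $\omega_j\le\frac\pi2\gamma_j$.
\end{proof}

\section{Proofs from Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $g$ and write $A=A_g$, $B=B_g$. Note that $A+B$ is translation by $g$, and that these operators commute with each other and with convolution. All sums and integrals below converge absolutely, because $b_j^c\le\gamma_j$, $\rho_c\le2\rho$, and $J$ and $Z$ have finite means.

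For $c\in[0,1]$ define
\[
M_n=\sum_jb_j^c\,U_{n+j}*\rho_c,\qquad D_n=M_{n+1}-AM_n .
\]
Since $b_j^c\ge0$ and $\rho_c\ge0$, the hypothesis gives $D_n\ge0$. Claims~\ref{cl:space}(c) and~\ref{cl:time} give
\begin{align*}
\Phi_n^c&:=\sum_jb_j^c\,U_{n+j}*\rho=(1+cA)M_n,\\
F_n^c&:=\sum_j\gamma_j\,U_{n+j}*\rho_c=M_n+cM_{n+1}.
\end{align*}
Consequently,
\begin{align*}
\Phi_{n+1}^c-(A+B)\Phi_n^c+BF_n^c
&=(1+cA)D_n-B(M_n+cAM_n)+B(M_n+cM_{n+1})\\
&=(1+cA+cB)D_n .
\end{align*}
Evaluated at $x$, this reads
\[
\Phi_{n+1}^c(x)-\Phi_n^c(x+g)+BF_n^c(x)=D_n(x)+c\,D_n(x+g)\ge0 .
\]
Put $c=\cos\alpha$ and integrate over $0\le\alpha\le\pi/2$. The integral of $\Phi_n^c$ is $\Phi_n$, by the definition of $\omega_j$. The integral of $BF_n^c$ is $\partial_gF_n$, by Claim~\ref{cl:space}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Claim~\ref{cl:value} supplies the hypotheses of Lemma~\ref{lem:key}. Each $U_j$ is differentiable almost everywhere, and $Z$ has a density. By Claim~\ref{cl:value}(a), the mean action of the algorithm at $x$ with $n$ rounds left is
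\[
\E\,\nabla U_{n+J}(x+Z)=\nabla F_n(x).
\]
This does not depend on the choice of optimal adversary or on how ties are broken.

Sum Lemma~\ref{lem:key} over $n=T,\dots,1$ along the given sequence. Since $\Phi_1\ge\varphi*\rho\ge\varphi$, we obtain
\[
\varphi(G_T)-\sum_{t=1}^Tp_t\cdot g_t\le\Phi_{T+1}(0).
\]
Let $\beta=U_T(0)/T$. Claim~\ref{cl:value}(b) gives $U_{T+j}\le U_T+j\beta$ and $A_vU_T\le U_T+\beta$ for $v\in K$. By Claims~\ref{cl:time} and~\ref{cl:space}(b),
\[
\Phi_{T+1}(0)\le\E U_T(Z)+(1+2\E J)\beta\le U_T(0)+Cd^3\beta .
\]
The minimax regret lies between $U_T(0)$ and the worst-case regret of the algorithm. For experts, $U_T(0)\le R_T^*\le\sqrt{T\ln k/2}$, which gives the last assertion.
\end{proof}

\section{Proof from Section~\ref{sec:geo}}\label{app:geo}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
The maximum defining $U_n$ is attained, by compactness and the geometric discount. Convexity, the Lipschitz bound, the recursion~\eqref{eq:dp} and Claim~\ref{cl:value}(a) hold as before. In particular $A_gU_n\le U_{n+1}$. We first show that
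\begin{equation}\label{eq:geo}
\delta\varphi+(1-\delta)U_{n+1}\le U_n .
\end{equation}

As in~\cite{GPS}, an optimal adversary can be taken \emph{balanced}, meaning that all coordinates of $m_t$ are equal. To arrange this, raise at random the gains of the experts whose conditional mean is below the largest, and continue as though they had not been raised. This cannot lower the final maximum or increase the gain of the best reply. Splitting adversaries are already balanced.

For a balanced adversary, the expectation in~\eqref{eq:value} over $j$ rounds equals $\E\varphi(x+\sum_{t\le j}(g_t-m_t))$. This is at least $\varphi(x)$ by Jensen's inequality. Take a balanced adversary that attains $U_{n+1}(x)$, and use it for $n+N$ rounds. On $\{N=0\}$ it forces at least $\varphi(x)$. Given $N\ge1$, the variable $N-1$ has the law of $N$, so it forces $U_{n+1}(x)$. This proves~\eqref{eq:geo}.

Subadditivity of $\varphi$ gives $U_0\le\varphi+U_0(0)$. Put $\beta=\delta U_0(0)/(1-\delta)$. Then~\eqref{eq:geo} yields $U_1\le U_0+\beta$, and~\eqref{eq:dp} extends this to $U_{n+1}\le U_n+\beta$ for all $n$. So Lemma~\ref{lem:key} applies.

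The mean action of the algorithm is $p(x)=\nabla F_0(x)$. Averaging~\eqref{eq:geo} and using $\varphi*\rho\ge\varphi$ gives $\Phi_0\ge\delta\varphi+(1-\delta)\Phi_1$. Together with Lemma~\ref{lem:key}, for every $g\in K$,
\[
\Phi_0(x)\ge\delta\varphi(x)+(1-\delta)\big[\Phi_0(x+g)-p(x)\cdot g\big].
\]
Iterate along the given sequence. The remainder after $t$ rounds is $O(t(1-\delta)^t)$, so
\[
\sum_{t\ge0}\delta(1-\delta)^t\Big[\varphi(G_t)-\sum_{s\le t}p_s\cdot g_s\Big]\le\Phi_0(0).
\]
By Claims~\ref{cl:time} and~\ref{cl:space}(b), $\Phi_0(0)\le\E U_0(Z)+2\beta\,\E J\le U_0(0)+Ck^3\beta$. Finally, conditioning on $N$ shows that $U_0(0)\le\E\sqrt{N\ln k/2}\le\sqrt{(1-\delta)\ln k/(2\delta)}$.
\end{proof}

\section{Proofs from Section~\ref{sec:ts}}\label{app:ts}
Here $\cG=\{\pm\frac12\}^k$. Define the \emph{asymmetry} of a law $\mu$ on $\cG$ by
\[
w(\mu)=\tfrac12\sum_g|\mu(g)-\mu(-g)| .
\]
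This is a convex function of $\mu$ with values in $[0,1]$. The measure $\min\{\mu(g),\mu(-g)\}$ has mass $1-w(\mu)$. Hence $\mu=(1-w)\mu'+w\mu''$ with $\mu'$ symmetric, and the mean of $\mu$ lies in $wK$.

\subsection{The gain from asymmetric steps}
\begin{lemma}\label{lem:skew}
Let $f,f_+$ be convex and Lipschitz, with $A_gf\le f_+\le f+\beta$ for $g\in\cG$. For $0<\varepsilon\le1$ put $F=\E f(\cdot+Z/\varepsilon)$ and $F_+=\E f_+(\cdot+Z/\varepsilon)$. If $\mu$ has mean $m$ and asymmetry $w$, then
\[
\E_\mu F(x+g-m)\le F_+(x)+14\beta\varepsilon\min\{\varepsilon,w\}.
\]
\end{lemma}

\begin{proof}
By Claim~\ref{cl:space}(a), the smoothing $u$ of any nonnegative Lipschitz function satisfies $|\partial_v^ju|\le\varepsilon^ju$ for $v\in K$. For $\eta=F_+-F$ this gives $|\partial_v^j\eta|\le\varepsilon^j\beta$.

Let $Q_x$ be the Hessian of $F$ at $x$. Apply the same observation to the second differences of $f$, which are nonnegative, and let their step tend to zero. This gives $\pm\partial_v^jQ\preceq\varepsilon^jQ$. Hence for $v\in K$ and all vectors $\xi,\xi'$,
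\begin{equation}\label{eq:harnack}
Q_{x+v}\preceq e\,Q_x,\qquad |\partial_vQ[\xi,\xi']|\le\varepsilon\sqrt{Q[\xi,\xi]\,Q[\xi',\xi']}.
\end{equation}
Also $\eta\ge A_gF-F=\sum_{j\ge1}\partial_g^{2j}F/(2j)!\ge\frac12(1-\varepsilon^2/10)\,Q[g,g]$, so
\begin{equation}\label{eq:hess}
Q[g,g]\le2\eta+2\varepsilon^2\beta\le4\beta\qquad(g\in\cG).
\end{equation}
Put $y=x-m$. Both bounds start from Taylor's formula
\begin{equation}\label{eq:taylor}
F(y+g)=F(y)+\nabla F(y)\cdot g+\int_0^1(1-s)\,Q_{y+sg}[g,g]\,ds .
\end{equation}

\emph{The bound with $w$.} By~\eqref{eq:hess}, $Q_{y+sg}[g,g]\le2\eta(y)+4\varepsilon\beta$. Thus $F(y+g)\le F_+(y)+\nabla F(y)\cdot g+2\varepsilon\beta$. Use this under $\mu''$, and use $\E_{\mu'}F(y+g)\le F_+(y)$ for the symmetric part. Then
\[
\E_\mu F(y+g)\le F(y)+\nabla F(y)\cdot m+\eta(y)+2w\varepsilon\beta\le F_+(x)+3w\varepsilon\beta .
\]
The last step uses the convexity of $F$ and $m\in wK$.

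\emph{The bound with $\varepsilon$.} Let $\kappa=Q_x[m,m]$. By~\eqref{eq:harnack},
\[
F(y)+\nabla F(y)\cdot m\le F(x)-\kappa/(2e).
\]
On $x+2K$, the bounds~\eqref{eq:harnack} and~\eqref{eq:hess} give $|\partial_mQ[g,g]|=|\partial_gQ[g,m]|\le2e\varepsilon\sqrt{\beta\kappa}$. Moving from $y+sg$ to $x+s(g-m)$ along $m$, we find
\[
Q_{y+sg}[g,g]\le2\eta\big(x+s(g-m)\big)+2\varepsilon^2\beta+2e\varepsilon\sqrt{\beta\kappa}.
\]
The vector $g-m$ has mean zero and lies in $2K$, so $\E_\mu\eta(x+s(g-m))\le\eta(x)+2\varepsilon^2\beta$. Substituting in~\eqref{eq:taylor},
\[
\E_\mu F(y+g)\le F_+(x)+3\varepsilon^2\beta+e\varepsilon\sqrt{\beta\kappa}-\frac\kappa{2e}\le F_+(x)+\Big(3+\frac{e^3}2\Big)\varepsilon^2\beta .
\]
Since $3+e^3/2<14$, the lemma follows.
\end{proof}

\subsection{Construction of the prior}
\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Fix penalties $\lambda_1,\dots,\lambda_T\ge0$. Let $H_0=\varphi$, and let $q_0(x)$ be uniform on the leaders of $x$. Given $H_{n-1}$, $q_{n-1}$ and a configuration $x$, define for laws $\nu,\mu$ on $\cG$
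\[
L(\nu,\mu)=\E_\nu H_{n-1}(x+g)-\big(\E_\mu q_{n-1}(x+g)\big)\cdot\E_\nu g-\lambda_nw(\nu).
\]
This function is continuous, and it is concave in $\nu$. By Kakutani's theorem, some law $\mu_{n,x}$ maximizes $L(\cdot,\mu_{n,x})$. Put
\[
H_n(x)=L(\mu_{n,x},\mu_{n,x}),\qquad q_n(x)=\E_{\mu_{n,x}}q_{n-1}(x+g).
\]
The laws $\mu_{n,x}$ define a Markov prior. Under it, $q_n(x)$ is the distribution of the winner from $x$ with $n$ rounds left. We analyze the algorithm that plays $q_n(x)$. Mixing each $\mu_{n,x}$ with a little of the uniform law gives full support, and changes all the bounds below by an arbitrarily small amount.

\emph{Four estimates.} Let $S_n$ be the finite horizon value for splitting adversaries, and put $\beta_n=\sqrt{\ln k/(2n)}$. Claim~\ref{cl:value} gives $A_gS_{n-1}\le S_n\le S_{n-1}+\beta_n$. Note that $\sum_{n\le T}\beta_n\le2T\beta_T$. Let $w_n$ be the asymmetry of the law that the prior uses with $n$ rounds left.

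Taking $\nu$ to be a point mass gives $H_{n-1}(x+g)-q_n(x)\cdot g\le H_n(x)+\lambda_n$. So on every binary sequence,
\begin{equation}\label{eq:upper}
\text{regret of the sampler}\le H_T(0)+\sum_n\lambda_n .
\end{equation}
Taking $\nu$ uniform on $\{g,-g\}$ gives $H_n\ge A_gH_{n-1}$, and therefore
\begin{equation}\label{eq:HS}
H_T(0)\ge S_T(0).
\end{equation}

Let $p_t$ be the sampler's distribution in round $t$. Unrolling the definition of $H_T$ under the prior gives
\[
H_T(0)=\E\Big[\varphi(G_T)-\sum_tp_t\cdot m_t\Big]-\sum_n\lambda_n\E w_n .
\]
If $m\in wK$, then $\varphi(m)-p\cdot m\le w$ for every probability vector $p$. Hence, against the prior,
\begin{equation}\label{eq:lower}
\text{expected regret of any algorithm}\ge H_T(0)-\sum_n\E w_n .
\end{equation}

Let $I$ be the winner and $X_t=\sum_{s\le t}(g_s-m_s)$. Since $p_t$ is the conditional law of $I$, we have $\E[p_t\cdot m_t]=\E[e_I\cdot m_t]$. Thus
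\[
\E\Big[\varphi(G_T)-\sum_tp_t\cdot m_t\Big]=\E[e_I\cdot X_T]\le\E\varphi(X_T).
\]
Smoothing $\varphi$ can only increase it. Apply Lemma~\ref{lem:skew} to each increment of $X$, with $f=S_{n-1}$ and $f_+=S_n$, and then apply Claim~\ref{cl:space}(b) to $S_T$. For every $\varepsilon\in(0,1]$ this yields
\begin{equation}\label{eq:master}
H_T(0)\le S_T(0)+\frac{C_0k^3\beta_T}{\varepsilon^2}+\sum_n\E\big[14\beta_n\varepsilon\min\{\varepsilon,w_n\}-\lambda_nw_n\big].
\end{equation}

\emph{Part (a).} Take $\lambda_n=0$. If $T\ge k^3$, choose $\varepsilon=(k^3/T)^{1/4}$. By~\eqref{eq:upper} and~\eqref{eq:master}, the regret is at most
\[
R_T^*+\frac{C_0k^3\beta_T}{\varepsilon^2}+28\varepsilon^2T\beta_T\le R_T^*+Ck^{3/2}\sqrt{\ln k}.
\]
If $T<k^3$, note that each coordinate of an increment of $X$ lies conditionally in an interval of length one. Hoeffding's lemma gives $H_T(0)\le\E\varphi(X_T)\le\sqrt{T\ln k/2}\le k^{3/2}\sqrt{\ln k}$.

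\emph{Part (b).} Take $\varepsilon=k^{3/4}T^{-1/8}\le1$ and $\lambda_n=28\varepsilon\beta_n$. Combining~\eqref{eq:HS} and~\eqref{eq:master}, and using $\beta_n\ge\beta_T$, gives $\sum_n\E w_n\le C_0k^3/(14\varepsilon^3)$. The right sides of~\eqref{eq:upper} and~\eqref{eq:lower} therefore differ by at most
\[
56\,\varepsilon T\beta_T+\frac{C_0k^3}{14\varepsilon^3}\le Ck^{3/4}\sqrt{\ln k}\;T^{3/8}.
\]
The minimax regret $R_T^*$ lies between them.
\end{proof}

\section{Limits of exact probability matching}\label{app:limits}
In this appendix gains are in $\{0,1\}$.

\begin{fact}
For $k=5$ we have $R_3^*=5/4$. Following each expert with his conditional probability of winning under an optimal binary adversary has worst-case regret at least $7/5$. This holds for every such adversary and every tie-breaking rule.
\end{fact}

\begin{proof}
We measure the regret still to come, relative to the current maximum. With one round left and $\ell$ leaders it is $1-1/\ell$. If $\ell\ge2$, an optimal adversary then advances exactly one leader, chosen uniformly.

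Suppose two rounds remain, with $a$ leaders and $5-a$ experts one point behind. Let the player spread mass $y$ evenly over the trailing experts and $1-y$ evenly over the leaders. Advancing $i$ leaders and $j$ trailing experts yields
\[
2-\frac1i-\frac{(1-y)i}a-\frac{yj}{5-a}\quad(i\ge1),\qquad
1-\frac1{a+j}-\frac{yj}{5-a}\quad(i=0).
\]
The last term of each expression is absent when $a=5$. For $a=1,\dots,5$, the choices $y=\frac49,\frac3{20},0,0,0$ bound these quantities by $\frac49,\frac{13}{20},\frac56,1,\frac{11}{10}$.

With uniform play in the first round, advancing $0,1,\dots,5$ experts thus yields at most $\frac{11}{10},\frac{56}{45},\frac54,\frac{37}{30},\frac65,\frac{11}{10}$. The adversary forces $\frac54$ by advancing a uniform pair, then tossing a coin between that pair and the other three experts, and then playing the last round optimally. So $R_3^*=\frac54$, and the player just described is minimax.

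Every optimal adversary is supported on best responses to this player. It must also be balanced in the first two rounds, since there the player uses all five experts. It therefore starts by advancing two experts. Next it advances both leaders, or two trailing experts, or all three trailing experts. Call these probabilities $\theta_1,\theta_2,\theta_3$. Balance means $\theta_1=\frac23\theta_2+\theta_3$, so $\frac53\theta_2+2\theta_3=1$. A trailing expert then wins with probability $\frac12\theta_2+\frac35\theta_3=\frac3{10}$, and there is no tie at the end.

Probability matching thus puts mass $\frac3{10}$ on the trailing experts, twice the optimal amount. By balance, some first move in the adversary's support costs it at least $\frac35$. Advancing both leaders costs a further $\frac3{10}$, and the last round costs at least $\frac12$. The total is at least $\frac75$.
\end{proof}

\begin{fact}
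Let $k=2$ and let $T$ be even. Run Algorithm~\ref{alg} with Cover's adversary and $Z=0$, $J=0$. Break ties for the current leader, or for expert~$2$ if there is none. The worst-case regret is at least $(3-o(1))R_T^*$.
\end{fact}

\begin{proof}
Under Cover's adversary the difference of the two totals is a simple random walk, and $R_T^*\sim\sqrt{T/(2\pi)}$~\cite{Cover,GPS}. For even $n$, let $u_n\sim\sqrt{2/(\pi n)}$ be the probability that the walk is back at its start after $n$ steps.

Alternate the gains $(1,0)$ and $(0,1)$. With an even number $n$ of rounds left, the algorithm follows expert~$1$ with probability $(1-u_n)/2$. In the next round it follows expert~$2$ with probability $\frac12-u_n$. Each expert gains $1$ over these two rounds, so the regret grows by $\frac32u_n$. Summing over even $n\le T$ gives $(3+o(1))\sqrt{T/(2\pi)}$.
\end{proof}

\end{document}
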